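# On the minimax rate for the diagonal elements of a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the diagonal of a $p\times p$ precision matrix with $s$-sparse rows can be estimated from $n$ Gaussian observations, when $p$ is polynomially larger than $n$. Up to factors $n^{o(1)}$, the minimax risk in normalized Euclidean norm is
$$\frac1{\sqrt n}+\frac{s\wedge\sqrt p}{n}+\frac{s^2}{n^2}.$$
The rate $n^{-1/2}+s/n$ of the residual variance estimator is therefore optimal for $s\le\sqrt p$, and can be improved polynomially beyond that point. We also show that no polynomial-time estimator achieves a polynomial improvement, unless sparse principal components can be detected efficiently in a regime conjectured to be hard. The first result is unconditional. The second is a reduction.

## 1. Introduction

The diagonal of a precision matrix is needed whenever a Gaussian graphical model is fitted by regressing each variable on the others. Let $X$ be an $n\times p$ matrix with independent $\mathcal N(0,\Sigma)$ rows, and let $\Omega=\Sigma^{-1}$. The noise variance in the $j$th regression is $\phi_j=1/\omega_{jj}$. The vector $\phi$ converts regression coefficients into entries of $\Omega$.

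Balmand and Dalalyan (2016) compared four estimators of $\phi$ in Euclidean norm. When the regression coefficients are known and the graph is connected, they showed that the symmetry of $\Omega$ lowers the error per coordinate from $n^{-1/2}$ to $(np)^{-1/2}$. When the coefficients came from the square-root Lasso, the gain disappeared in their experiments, and the plain residual variance (RV) did slightly better than its competitors. They left open whether a more accurate first step could reverse this outcome. We answer the underlying question for all estimators at once.

Fix $M>1$, $a>1$ and $0<b<1$, and let $p=\lceil n^a\rceil$ and $s=\lceil n^b\rceil$. Let $\mathcal G$ be the set of symmetric matrices with spectrum in $[1/M,M]$ and at most $s$ nonzero entries per row. Define
$$R(\hat\phi)=\sup_{\Omega\in\mathcal G}\mathbf E\,\frac{|\hat\phi-\phi|_2}{\sqrt p},\qquad \psi=\frac1{\sqrt n}+\frac{s\wedge\sqrt p}{n}+\frac{s^2}{n^2}.$$

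**Theorem 1.** *There is $c=c(a,b,M)$ such that, as $n\to\infty$,*
$$n^{-o(1)}\,\psi\le\inf_{\hat\phi}R(\hat\phi)\le(\log n)^c\,\psi .$$

The RV estimator, with a suitable penalty and projected on $[1/M,M]^p$, has risk $O(n^{-1/2}+s\log p/n)$ (Sun and Zhang, 2012, 2013; Ren et al., 2015). Our second result says that this is the right rate for efficient methods.

Let $\mathrm{Spike}(n',m,d)$ be the problem of testing $\mathcal N(0,I_m)$ against $\mathcal N(0,I_m+\frac12vv^\top)$ from $n'$ observations. Here $v$ is uniform among the vectors in $\{0,\pm d^{-1/2}\}^m$ with $d$ nonzero entries. Tests *solve* this problem if the sum of their error probabilities tends to zero along a subsequence. Algorithms may use real arithmetic and Gaussian random numbers.

**Hypothesis H.** If $m\ge d$ are fixed powers of $n'$ (up to constant factors), with exponents greater than $1$ and $1/2$ respectively, then no polynomial-time test solves $\mathrm{Spike}(n',m,d)$.

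This is the usual sparse PCA conjecture at constant signal strength. It is supported by low-degree calculations (d'Orsi et al., 2020; Ding et al., 2024). Neighbouring regimes follow from the planted clique conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019), but we take H itself as the assumption.

**Theorem 2.** *Under H, every polynomial-time estimator satisfies $R(\hat\phi)\ge n^{-o(1)}(n^{-1/2}+s/n)$.*

For $p<n^2$, the two theorems give the following rates. For $p\ge n^2$, only the first two lines occur.

| Degree | All estimators | Polynomial time, under H |
|---|---|---|
| $s\le\sqrt n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\sqrt n\le s\le\sqrt p$ | $s/n$ | $s/n$ |
| $\sqrt p\le s\le n^{1/2}p^{1/4}$ | $\sqrt p/n$ | $s/n$ |
| $s\ge n^{1/2}p^{1/4}$ | $s^2/n^2$ | $s/n$ |

The closest earlier result is due to Ren et al. (2015). Over the same class, they found the rate $n^{-1/2}+s\log p/n$ for one entry of $\Omega$, assuming $p\ge s^\nu$ with $\nu>2$. This excludes the last two lines of the table, and a lower bound for one entry does not give one for the average error. In linear regression, the noise variance can be estimated at rate $\sqrt p/n$ if the design covariance is known, or estimable at that rate in operator norm (Dicker, 2014; Verzelen and Gassiat, 2018). Our estimator needs no consistency in operator norm. Symmetry enters because the error of a sparse symmetric estimator has both sparse rows and sparse columns.

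Several of our tools have antecedents. Bias correction by U-statistics follows Robins et al. (2008) and Kong and Valiant (2018). Random rounding of matrices is from Achlioptas and McSherry (2007), and the removal of dense rectangles is in the spirit of Frieze and Kannan (1999). Section 4 builds on the row perturbations of Ren et al. (2015) and Cai, Liu and Zhou (2016), and on the moment matching of Verzelen and Gassiat (2018). The idea of amplifying a tiny testing advantage after removing its low-degree part comes from work on planted cliques (Hirahara and Shimizu, 2024; Nagda and Raghavendra, 2025).

## 2. Notation and preliminaries

### 2.1. Notation

We write $|\cdot|_q$ for vector norms and $|A|_\infty$ for the largest absolute entry of $A$. The operator, Frobenius and Schatten norms are $\|A\|$, $\|A\|_F$ and $\|A\|_{S_q}$. The $j$th column of $A$ is $A_j$. For a set $J$ of columns or a set $\Gamma$ of entries, $A_J$ and $A_\Gamma$ are obtained by setting everything else to zero. Put
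$$\delta=s/n,\qquad k=\lceil s^2/n\rceil,\qquad f_J=k\sqrt{p|J|}.$$

Throughout, $n$ is large and $c,C$ do not depend on $n$. The relation $x\lesssim y$ means $x\le(\log n)^Cy$. An event has *high probability* if its complement has probability $O(\log^{-2}n)$. It has *overwhelming probability* if the latter is smaller than every power of $n$.

A *codebook* is a finite family of $p\times p$ matrices $U$ with lengths $h=h(U)\ge1$ such that $\sum_Ue^{-h(U)}=O(1/n)$.

### 2.2. Preliminaries

*Rounding* $x$ at mesh $\alpha$ means replacing it, at random and without bias, by one of the two nearest multiples of $\alpha$. The result has variance at most $\alpha|x|$ and mean absolute value $|x|$. Different entries are rounded independently.

Suppose a matrix $Z$ of size at most $p$ has independent centered entries, possibly up to symmetry. If they are bounded by $\sigma_*$, and their variances sum to at most $\sigma^2$ in each row and column, then
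$$\|Z\|\le C(\sigma+\sigma_*\log n)\tag{1}$$
with overwhelming probability (Bandeira and van Handel, 2016).

**Lemma 1.** *Let $S=X^\top X/n$ and $Z=\sqrt n(S-\Sigma)$, where $\|\Sigma\|\le C$. Then $\operatorname{Var}\langle Z,U\rangle\le C\|U\|_F^2$. For a fixed codebook, the following hold with high probability, simultaneously over its elements.*

1. *$|\langle Z,U\rangle|\le C(\|U\|_F\sqrt h+\|U\|h/\sqrt n)$. Also, $|Z|_\infty\lesssim1$.*
2. *$|\langle Z,U\rangle|\lesssim\|U\|_F\sqrt h$ if $U$ has at most $n$ nonzero entries per column.*
3. *If $U=U_J$, then for all $B$ with $\|B\|\lesssim\sqrt n$ and $\max_j|B_j|_1\lesssim s$,*
$$n^{-1/2}|\langle ZB,U\rangle|\lesssim(\|U\|_F+\sqrt h)\sqrt{h+k|J|}.$$
4. *$\|Z_\Gamma\|\lesssim\sqrt n$ for a fixed symmetric set $\Gamma$ with $\lesssim n$ entries per row.*

*Proof.* The variance bound and claim 1 are the standard bounds for Gaussian quadratic forms. For claim 4, Levina and Vershynin (2012) prove that $\mathbf E\|Z_\Gamma\|\le C\log^3(2p)(\sqrt m+m/\sqrt n)$ when $\Gamma$ has at most $m$ entries per row. Apply Markov's inequality.

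Let $X'$ be an independent copy of $X$. For every seminorm $\mathsf N$, Jensen's inequality and the rotation $(X\pm X')/\sqrt2$ give $\mathbf E\,\mathsf N(Z)\le2n^{-1/2}\,\mathbf E\,\mathsf N(X^\top X')$. Take for $\mathsf N$ the supremum of the ratio of the two sides of claim 2 or 3. By Markov's inequality, it suffices to bound the decoupled expression in expectation.

For claim 2, given $X$, the variable $\langle X',XU\rangle$ is Gaussian with standard deviation at most $C\|XU\|_F$. The supremum of $|Xu|_2$ over $n$-sparse unit vectors has expectation $O(\sqrt{n\log p})$. A union bound over the codebook concludes.

For claim 3, given $X$, the Gaussian process $B\mapsto\langle X'B,XU\rangle$ has standard deviation $\lesssim\sqrt n\|XU\|_F$. Its expected supremum is $\lesssim s\sum_{j\in J}|XU_j|_2\le s\sqrt{|J|}\,\|XU\|_F$. Gaussian concentration bounds the supremum by $\lesssim\sqrt{n(h+k|J|)}\,\|XU\|_F$, and also gives $\|XU\|_F\lesssim\sqrt n\|U\|_F+\|U\|\sqrt h$. If $\|U\|\lesssim\sqrt n$, the claim follows. If $\|U\|>\sqrt n$, apply this case to the codebook of matrices $\sqrt n\,U/\|U\|$. This gives claim 3 with $\|U\|_F+\sqrt h$ replaced by $\|U\|_F+\|U\|\sqrt{h/n}$. Claim 3 is asserted, and used, only in the case $\|U\|\lesssim\sqrt n$. ∎

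The next lemma says that the large singular values of a matrix with sparse rows and columns can be detected by a short codebook.

**Lemma 2.** *Let $s\le\ell\lesssim s$. There is a codebook with the following property. Let $B=B_J$ have rows and columns of $\ell_1$-norm at most $\ell$, let $V$ be symmetric with spectrum in $[1/M,M]$, and let $f\ge k|J|$. Suppose that*
$$\langle VB,U\rangle\lesssim(\|U\|_F+\sqrt h)\sqrt{h+f}$$
*for all codewords with $U=U_J$ and $\|U\|\le2\|B\|$. Then $B=B'+B''$, where*
$$\|B'\|\le\sqrt n,\qquad\|B'\|_{S_4}^4\lesssim s^2|J|,\qquad\|B''\|_F^2\lesssim f .$$

*Proof.* For dyadic $\theta\in[1,\ell]$, set $\alpha=\theta^2/(C\ell\log n)$. By rounding and (1), there is a matrix $Z=Z_J$ with entries in $\alpha\mathbb Z$ such that $\|B-Z\|\le\theta$ and $\sum|Z_{ij}|\le2\ell|J|$. There are at most $(2p^2+1)^{2\ell|J|/\alpha}$ lattice matrices satisfying the last inequality. For each of them, put in the codebook the matrix $U$ that retains its singular values above $2M^2\theta$. Lengths $h\lesssim s^2|J|/\theta^2$ suffice, including the cost of naming $J$ and $\theta$.

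Since $ZU^\top=UU^\top$,
$$\langle VB,U\rangle\ge\|U\|_F^2/M-M\theta\|U\|_{S_1}\ge\|U\|_F^2/(2M).$$
For $\theta\le\|B\|$, the hypothesis therefore yields $\|U\|_F^2\lesssim h+f$. Moreover $\|B-U\|\le3M^2\theta$. By Weyl's inequality, the singular values of $B$ satisfy
$$\sum_i(\sigma_i-t)_+^2\lesssim s^2|J|/t^2+f\qquad(t>0).$$
For bounded $t$, this follows directly from $\|B\|_F^2\le\ell^2|J|$.

Define $B'$ by capping the singular values at $t_*=s\sqrt{|J|/f}\le\sqrt n$. Then $\|B''\|_F^2\lesssim f$. For $t\le t_*$, the number of singular values above $2t$ is $\lesssim s^2|J|/t^4$. Summing over dyadic $t\ge1$ bounds $\|B'\|_{S_4}^4$. ∎

## 3. A rate-optimal estimator of $\phi$

Since the RV estimator is available, the upper bound of Theorem 1 follows once we attain risk $\lesssim\sqrt p/n+s^2/n^2$. Enlarging $s$ to $n^{3/4}$ does not change the order of this quantity. We thus assume in this section that $s\ge n^{3/4}$, which gives
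$$\sqrt k\le\delta k,\qquad k\le s\le k^{3/2}.\tag{2}$$
We use $O(\log^2n)$ independent batches of $n$ observations. Splitting the actual sample in this way costs only logarithmic factors. Each step is analysed conditionally on the earlier batches, and the procedure returns an arbitrary value if a constraint set is empty.

### 3.1. Pilot estimator

Given $\hat\Omega\in\mathcal G$, put $\hat\Sigma=\hat\Omega^{-1}$ and
$$E=\sqrt n(\Omega-\hat\Omega),\qquad G=E\Sigma E/\sqrt n,\qquad F=\sqrt n(\hat\Omega-\hat\Omega\Sigma\hat\Omega)=E-G .$$
A fresh batch gives the unbiased estimator $Y=\sqrt n(\hat\Omega-\hat\Omega S\hat\Omega)$ of $F$, and Lemma 1 applies to $F-Y$.

The matrix $N=I-\Sigma\hat\Omega$ equals both $\hat\Sigma F/\sqrt n$ and $\Sigma E/\sqrt n$. The identity $\Omega=\hat\Omega(I+N+N^2+N^3)+\Omega N^4$ therefore reads
$$\Omega=\hat\Omega+\frac F{\sqrt n}+\frac{F\hat\Sigma F}n+\frac{F\hat\Sigma F\hat\Sigma F}{n^{3/2}}+\frac{G\Sigma G}n.\tag{3}$$

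**Proposition 1.** *There is an estimator $\hat\Omega\in\mathcal G$ such that, with high probability,*
$$\|F\|\lesssim\sqrt n,\qquad\max_j|F_j|_2^2\lesssim s,\qquad\|G_J\|_F^2\lesssim f_J\ \text{ for all }J.$$
*On this event, the diagonal of the last term of (3) has Euclidean norm $\lesssim\delta^2\sqrt p$.*

*Proof.* Choose any $\hat\Omega\in\mathcal G$ such that $\sqrt n|S\hat\Omega-I|_\infty\le C\sqrt{\log p}$ and
$$\sqrt n\,|\langle S\hat\Omega-I,U\rangle|\le C(\|U\|_F\sqrt h+h)$$
for all codewords of Lemma 2 with $\|U\|\le2M\sqrt n$. By Lemma 1(1), $\Omega$ is feasible.

Since $s\log p=o(n)$, with high probability $u^\top Su\ge|u|_2^2/(2M)$ for all $2s$-sparse $u$. The first constraint then gives $|E_j|_2^2\lesssim|E_j|_1\le\sqrt{2s}\,|E_j|_2$. Hence $|E_j|_2^2+|E_j|_1\lesssim s$, and we use this bound as $\ell$ in Lemma 2. Together with $\|E\|\le M\sqrt n$, it proves the claims on $F$.

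The second constraint bounds $\langle SE,U\rangle$, and Lemma 1(3) bounds $\langle(S-\Sigma)E,U\rangle$. Lemma 2 thus applies to $E_J$ with $V=\Sigma$ and $f=k|J|$. It gives
$$\|E_J\|_{S_4}^4\lesssim s^2|J|+nk|J|\lesssim s^2|J|.$$
Consequently, $\|G_J\|_F^2\le Cn^{-1}\|E\|_{S_4}^2\|E_J\|_{S_4}^2\lesssim f_J$. The $i$th largest of the numbers $|G_j|_2^2$ is then $\lesssim k\sqrt{p/i}$, which proves the last claim. ∎

The linear and quadratic terms in (3) can be estimated without bias at rate $\sqrt p/n$. For the cubic term, the analogous estimator has error of order $p/n^{3/2}$, which is too large. We shall estimate only the part of it that involves a small set $\Gamma$ of entries, and make the rest negligible.

### 3.2. Locating the dense part of the error

**Proposition 2.** *From $O(\log n)$ batches one can construct a symmetric set $\Gamma$ such that, with probability tending to one, $\Gamma$ has $\lesssim n$ entries per row, $|F_{\Gamma^c}|_\infty\lesssim1$, and*
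$$\sum_{(i,j)\notin\Gamma}F_{ij}^2x_iy_j\lesssim\delta\,(|x|_1+k|x|_\infty)(|y|_1+k|y|_\infty)\quad\text{for all }x,y\ge0.\tag{4}$$

*Proof.* Let $1\le L_0\lesssim1$ be a high-probability bound on $|Y-F|_\infty$. Start with $\Gamma=\{(i,j):|Y_{ij}|\ge2L_0\}$. This set has $\lesssim s$ entries per row, and $|F_{\Gamma^c}|_\infty\le3L_0$.

A *collection* $\mathfrak c$ is a list, possibly empty, of nonempty rectangles $I\times I'$ with $|I|,|I'|\le k$. Its size $|\mathfrak c|$ is the sum of the numbers $|I|+|I'|$. Let $W(\mathfrak c)$ be the sum of $F_{ij}^2$ over the entries outside $\Gamma$ covered by $\mathfrak c$. Call $\mathfrak c$ *admissible* if each row and each column is used by at most $n/k$ rectangles. It then covers at most $n$ entries per row and column.

Let $\hat W(\mathfrak c)$ be the corresponding sum of $Y_{ij}Y'_{ij}$, from two fresh batches. A collection can be encoded with length $\lesssim|\mathfrak c|$ and covers at most $k|\mathfrak c|$ entries. Write
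$$Y_{ij}Y'_{ij}-F_{ij}^2=(Y-F)_{ij}F_{ij}+(Y'-F)_{ij}Y_{ij},$$
and apply Lemma 1(2) twice, the second time given $Y$. For all admissible collections,
$$|\hat W-W|\lesssim\sqrt{|\mathfrak c|W}+\sqrt k\,|\mathfrak c|.$$
Set $T=\lceil C\log n\rceil$. By (2), we can choose $\tau\lesssim\delta k$ such that $\tau\ge(k/n)\max_j|F_j|_2^2$ and
$$|\hat W-W|\le(W/T+\tau|\mathfrak c|)/100.\tag{5}$$

For $t=2,\dots,T+1$, use fresh batches to maximize $\hat W(\mathfrak c)-t\tau|\mathfrak c|$ over admissible collections. Add to $\Gamma$ the entries covered by the maximizer $\hat{\mathfrak c}$.

Let $g_t(\mathfrak c)=W(\mathfrak c)-t\tau|\mathfrak c|$, and let $x_t(\Gamma)$ be its maximum over *all* collections. A maximizer $\mathfrak c^*$ is admissible. Indeed, each row of each rectangle must cover mass at least $\tau$ that no other rectangle covers, since otherwise deleting that row would increase $g_t$. The same holds for columns.

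Write $x=x_{t-1}(\Gamma)$. Every collection satisfies $g_t(\mathfrak c)\le x-\tau|\mathfrak c|$, so the error in (5) is at most $(x+2\tau|\mathfrak c|)/100$. Comparison with the empty collection gives $\tau|\mathfrak c^*|\le x$ and $\tau|\hat{\mathfrak c}|\le2x$. It follows that $g_t(\hat{\mathfrak c})\ge x_t(\Gamma)-x/10$. For the enlarged set $\Gamma'$,
$$x_t(\Gamma')=\max_{\mathfrak c}\{g_t(\hat{\mathfrak c}\cup\mathfrak c)-g_t(\hat{\mathfrak c})\}\le x_{t-1}(\Gamma)/10 .$$

Initially $x_1\le\|F\|_F^2$, so finally $x_{T+1}\le1$. Every $k\times k$ rectangle then has remaining mass $\lesssim\delta k^2$. This gives (4) for indicator vectors by partitioning, and for all $x,y\ge0$ by convexity and homogeneity. Symmetrizing $\Gamma$ preserves all the claims. ∎

Let $\mathcal H_L$ be the set of matrices $H$ for which there are entrywise nonnegative matrices $P,W$ such that:

- $|H_{ij}|\le P_{ij}\le L$ and $H_{ij}^2\le P_{ij}W_{ij}$;
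- the rows and columns of $P$ sum to at most $Ls$;
- $x^\top Wy\le L\delta(|x|_1+k|x|_\infty)(|y|_1+k|y|_\infty)$ for all $x,y\ge0$.

This set is compact, and it is convex by the Cauchy–Schwarz inequality. Call a matrix *$L$-regular* if it equals $H+G'$, with $H\in\mathcal H_L$ and $\|G'_J\|_F^2\le Lf_J$ for all $J$. The difference of two $L$-regular matrices is $4L$-regular.

The matrix $F_{\Gamma^c}$ is $L$-regular for some $L\lesssim1$. Take for $H$ its restriction to the support of $E$, for $P$ a multiple of the indicator of that support, and for $W$ its entrywise square. The remaining nonzero entries are entries of $-G$.

### 3.3. The third-order term

The following deterministic statement is the main step.

**Proposition 3.** *Given $\hat\Sigma$ and $1\le L\lesssim1$, there is a codebook with the following property. Let $D$ be symmetric and $L$-regular, with*
$$\|D\|\le L\sqrt n,\qquad\max_j|D_j|_2^2\le Ls,\qquad|\langle D,U\rangle|\le L\|U\|_F\sqrt{h(U)}\tag{6}$$
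*for all codewords $U$. Then $|\operatorname{diag}(D\hat\Sigma D\hat\Sigma D)|_2\lesssim k\sqrt{np}$.*

We view the cubic as a trilinear form. Sampling gives a short description of the linear functional acting on each argument. The last condition in (6) then allows us to replace that argument by one with a smaller Frobenius norm. After $O(\log n)$ replacements, a trivial bound is enough.

*Proof.* Fix a nonempty set $J$ and signs $w_j$. Write $f=f_J$ and
$$\Phi(A,\Delta,B)=\sum_{j\in J}w_j(\hat\Sigma A_j)^\top\Delta\,\hat\Sigma B_j .$$
It suffices to prove $\Phi(D_J,D,D_J)\lesssim f\sqrt n$ for all $J$ and $w$. Indeed, the $i$th largest diagonal entry in absolute value is then $\lesssim k\sqrt{np/i}$. We shall use
$$k|J|\le f\le kp,\qquad s\sqrt{kp|J|}\le f\sqrt n.\tag{7}$$

*Step 1: two convex sets.* Let $\mathcal A$ consist of the matrices $A=A_J$ such that

- $A=H+G'$ with $H=H_J\in\mathcal H_L$ and $\|G'\|_F^2\lesssim f$;
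- $|\hat\Sigma A|_\infty\lesssim1$;
- $A=A'+A''$ with $\|A'\|_{S_4}^4\lesssim s^2|J|$ and $\|A''\|_F^2\lesssim f$.

Let $\mathcal D$ consist of the matrices $\Delta$ such that

- $\Delta=H+G'$ with $H\in\mathcal H_L$ and $\|G'\|_F^2\lesssim kp$;
- $|\hat\Sigma\Delta\hat\Sigma|_\infty\lesssim1$, $\|\Delta\|\lesssim\sqrt n$ and $\|\Delta\|_{S_4}^4\lesssim s^2p$.

Include in the codebook the codewords of Lemma 2 with $\ell=Ls$. Include also, with length $C\log p$, the matrices that test single entries of $\hat\Sigma D$ and $\hat\Sigma D\hat\Sigma$.

If $D=H+G'$, then (6) shows that $H_J$ satisfies the hypothesis of Lemma 2 with $V=I$. This gives the required Schatten decomposition of $D_J$. For $J=[p]$, together with $\|D\|\lesssim\sqrt n$, it gives $\|D\|_{S_4}^4\lesssim s^2p+nkp\lesssim s^2p$. We can therefore fix the logarithmic factors above, once and for all, so that $D_J\in\mathcal A$ and $D\in\mathcal D$. Both sets are compact, convex and contain zero.

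By Hölder's inequality for Schatten norms, all $A\in\mathcal A$ and $\Delta\in\mathcal D$ satisfy
$$\|\Delta\hat\Sigma A\|_F+\|\Delta^\top\hat\Sigma A\|_F\lesssim\sqrt{nf}.\tag{8}$$
Thus, changing $\hat\Sigma A$ and $\hat\Sigma B$ by $\lesssim\sqrt f$ in Frobenius norm changes $\Phi$ by $\lesssim f\sqrt n$.

In Steps 2 and 3, let $f\le e\le4Ls|J|$, and let $\Lambda$ be a sufficiently large power of $\log n$. The implied factors depend on neither $e$ nor $\Lambda$.

*Step 2: the middle argument.* We claim that there is a set $\mathcal Q$ with $\log|\mathcal Q|\lesssim e/\Lambda$ and the following property. For all $A,B\in\mathcal A$ with $\|A\|_F^2,\|B\|_F^2\le e$, some $Q\in\mathcal Q$ satisfies
$$\sup_{\Delta\in\mathcal D}|\Phi(A,\Delta,B)-\langle\Delta,Q\rangle|\lesssim\Lambda f\sqrt n.\tag{9}$$

Write $A=H+G'$. Let $\Pi_j$ delete the coordinates of $\hat\Sigma H_j$ whose absolute value exceeds $1+2|\hat\Sigma A|_\infty$, and put $r_j=\Pi_j\hat\Sigma H_j$. There are $\lesssim s$ deleted coordinates. Each is at most twice the corresponding coordinate of $\hat\Sigma G'_j$ in absolute value. Hence
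$$|r_j|_\infty\lesssim1,\qquad\sum_j|r_j-\hat\Sigma A_j|_2^2\lesssim f.$$
Define $r'_j$ from $B$ in the same way. By (8), we may replace $\Phi$ by $\sum_jw_jr_j^\top\Delta r'_j$.

Set $m_j=\lceil e/|J|+|r_j|_2^2+|r'_j|_2^2\rceil$. Then $k\le m_j\lesssim s$ and $\sum_jm_j\lesssim e$. Round $H_j$ at mesh $m_j/s$ to get $\tilde H_j$, and put $\tilde r_j=\Pi_j\hat\Sigma\tilde H_j$. The properties of rounding and Hoeffding's inequality give
$$\mathbf E\tilde r_j=r_j,\qquad\mathbf E|\tilde r_j|_2^2\lesssim m_j,\qquad\mathbf E|\tilde r_j|_\infty^2\lesssim1.$$
Define $\tilde r'_j$ independently. Take independent Bernoulli variables $\xi_j$ with means $q_j=m_j^2/(\Lambda s^2)\le1$, and set
$$Q=\sum_jQ^{(j)},\qquad Q^{(j)}=w_j\xi_jq_j^{-1}\,\tilde r_j\tilde r_j'^\top .$$

A retained term is specified by $j$, $m_j$, the deleted coordinates and the rounded vectors. Its expected description length is $\lesssim s+s^2/m_j\lesssim s^2/m_j$. The expected total length is $\lesssim\sum_jq_js^2/m_j\lesssim e/\Lambda$.

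Next, $\mathbf E\|Q-\mathbf EQ\|_F^2\lesssim\sum_jm_j^2/q_j=\Lambda s^2|J|$. By (7), this controls the error against the part of $\Delta$ with Frobenius norm $\lesssim\sqrt{kp}$.

For the part in $\mathcal H_L$, put $c_{il}=\sum_j(Q^{(j)}_{il})^2$. Symmetrization, Hoeffding's inequality for each entry and the Cauchy–Schwarz inequality give
$$\mathbf E\sup_{H\in\mathcal H_L}|\langle H,Q-\mathbf EQ\rangle|\lesssim\mathbf E\sup_H\sum_{i,l}|H_{il}|\sqrt{c_{il}}\lesssim\Big(ps\;\mathbf E\sup_W\langle W,c\rangle\Big)^{1/2}.$$
Applying the condition on $W$ to each term of $c$, we get $\mathbf E\sup_W\langle W,c\rangle\lesssim\delta\sum_jm_j^2/q_j=\Lambda\delta s^2|J|$. The last display is thus $\lesssim s\sqrt{\Lambda kp|J|}$. By Markov's inequality, some realization of $Q$ has both a short description and a small error. Taking for $\mathcal Q$ all matrices with such a description proves (9).

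*Step 3: an outer argument.* We claim that there is a set $\mathcal R$ with $\log|\mathcal R|\lesssim e/\Lambda$ and the following property. For all $A\in\mathcal A$ and all $\Delta\in\mathcal D$ with $\|\Delta\|_F^2\le e$, some $R\in\mathcal R$ satisfies
$$\sup_{B\in\mathcal A}|\Phi(A-R,\Delta,B)|\lesssim\Lambda f\sqrt n.\tag{10}$$

By (8), we may replace $A$ by its part $H$, with associated matrices $P,W$. Let $q=e/(\Lambda s|J|)$. Independently for all $i$ and $j\in J$, let $R_{ij}=H_{ij}/(qP_{ij})$ with probability $qP_{ij}\le1$, and $R_{ij}=0$ otherwise. The expected number of nonzero entries is $\lesssim e/\Lambda$. Their values can afterwards be moved to a grid of mesh $n^{-C}$ with negligible effect, which gives the required cardinality.

Put $V=\hat\Sigma\Delta\hat\Sigma$ and $Z=V^\top(R-H)$. We must bound $\sum_jw_jZ_j^\top B_j$. First,
$$\mathbf E\|Z\|_F^2\lesssim es/q=\Lambda s^2|J|.$$
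By (7), this controls the part of $B$ with Frobenius norm $\lesssim\sqrt f$.

Let $H'$ be the other part of $B$, with associated matrix $P'=P'_J$. By Bernstein's inequality, with high probability all entries of $Z$ satisfy
$$|Z_{lj}|\lesssim\sqrt{v_{lj}}+1/q,\qquad v_{lj}=q^{-1}\sum_iV_{il}^2W_{ij}.$$
For each $l$, apply the condition on $W$ to $x=(V_{il}^2)_i$ and $y=(P'_{lj})_j$. Summing over $l$ gives $\sum_{l,j}P'_{lj}v_{lj}\lesssim\delta s(e+kp)/q$. Therefore
$$\sum_{l,j}|H'_{lj}Z_{lj}|\lesssim\Big(\frac{s|J|\,k(e+kp)}q\Big)^{1/2}+\frac{s|J|}q\lesssim s\sqrt{\Lambda kp|J|}+\frac{\Lambda s^2|J|}k,$$
where we used $e\ge k|J|$. By (2) and (7), this proves (10).

*Step 4: descent.* Put $e_i=2^if$, and let $\mathcal B_i$ be the Frobenius ball of radius $\sqrt{e_i}$. Starting from $\mathcal A_0=\mathcal A$ and $\mathcal D_0=\mathcal D$, we define decreasing compact convex sets $\mathcal A_i,\mathcal D_i$. Let
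$$z_i=\sup\{\Phi(A,\Delta,B):A,B\in\mathcal A_i\cap\mathcal B_i,\ \Delta\in\mathcal D_i\}.$$
The bound on $\|\Delta\|$ gives $z_0\lesssim f\sqrt n$.

As long as $e_i<Ls|J|$, take $\mathcal Q$ and $\mathcal R$ for $e=e_{i+1}$. For each pair $(Q,R)$, choose successively

- $\Delta^*$, depending only on $Q$, maximizing $\langle\cdot,Q\rangle$ on $\mathcal D_i\cap\mathcal B_i$;
- $B^*$ maximizing $\Phi(R,\Delta^*,\cdot)$ on $\mathcal A_i\cap\mathcal B_i$;
- $A^*$ maximizing $\Phi(\cdot,\Delta^*,B^*)$ on $\mathcal A_i\cap\mathcal B_i$.

Add all these maximizers to the codebook, with length $h=e_i/(4L^2)$. We can choose $\Lambda\lesssim1$, independently of $i$, so that their number is at most $\exp(h/2)$. Since $h\ge k|J|/(4L^2)$ and $k\ge\sqrt n$, the summability condition still holds after taking the union over $J$, $w$ and $i$. None of these choices depends on $D$.

Define $\mathcal A_{i+1}$ and $\mathcal D_{i+1}$ by imposing $\langle\cdot,U\rangle\le\frac12\sqrt{e_i}\,\|U\|_F$ for their respective maximizers $U$. By (6), these sets still contain $D_J$ and $D$.

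On the new sets, each of the three linear functionals is at most its value at the corresponding maximizer $U$. Otherwise, move slightly from $U$ towards a point with a larger value. The value increases. We also remain in $\mathcal B_i$, because if $\|U\|_F=\sqrt{e_i}$ the new constraint makes the norm decrease. This contradicts the choice of $U$.

Now take a triple $(A,\Delta,B)$ in the definition of $z_{i+1}$. Choose $Q$ by (9), and then $R$ by (10) for the pair $(A,\Delta^*)$. Let $\eta\lesssim f\sqrt n$ bound both approximation errors. Then
$$\Phi(A,\Delta,B)\le\Phi(A,\Delta^*,B)+2\eta\le\Phi(A,\Delta^*,B^*)+4\eta\le\Phi(A^*,\Delta^*,B^*)+4\eta .$$
Hence $z_{i+1}\le z_i+4\eta$, with $\eta$ independent of $i$. After $O(\log n)$ steps, $e_i\ge Ls|J|\ge\|D_J\|_F^2$, and the proof is complete. ∎

### 3.4. The corrected estimator

Take $L\lesssim1$ large enough, and use the codebook of Proposition 3 for $4L$. For each codeword $U$, let $U^\circ$ be $U_{\Gamma^c}$ with its $\lfloor h/n\rfloor$ largest singular values set to zero. Then
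$$\|U^\circ\|\le\|U\|_F\sqrt{n/h},\qquad\|U_{\Gamma^c}-U^\circ\|_{S_1}\le\|U\|_F\sqrt{h/n}.\tag{11}$$

With a fresh batch, choose a symmetric matrix $F'$ such that $F'_{\Gamma^c}$ is $L$-regular and
$$\|F'\|\le L\sqrt n,\qquad\max_j|F'_j|_2^2\le Ls,\qquad\|(Y-F')_\Gamma\|\le L\sqrt n,$$
$$|\langle Y-F',U^\circ\rangle|\le L\|U\|_F\sqrt h\quad\text{for all codewords }U.$$
From three further batches compute $Y^{(1)},Y^{(2)},Y^{(3)}$, and put $D^{(t)}=(Y^{(t)}-F')_{\Gamma^c}$. Define $\hat\omega$ as the diagonal of
$$\hat\Omega+\frac{Y^{(1)}}{\sqrt n}+\frac{Y^{(1)}\hat\Sigma Y^{(2)}}n+\frac{Y^{(1)}\hat\Sigma Y^{(2)}\hat\Sigma Y^{(3)}-D^{(1)}\hat\Sigma D^{(2)}\hat\Sigma D^{(3)}}{n^{3/2}}.$$

**Proposition 4.** *With probability at least $0.9$,*
$$p^{-1/2}|\hat\omega-\operatorname{diag}\Omega|_2\lesssim\sqrt p/n+s^2/n^2.$$

*Proof.* The true $F$ is feasible, by Propositions 1 and 2, Lemma 1(1,4) and the first inequality in (11). The matrix $D=(F-F')_{\Gamma^c}$ is then $4L$-regular and satisfies (6) with $4L$. For the last condition of (6), split $U_{\Gamma^c}$ as in (11) and use $\|F-F'\|\le2L\sqrt n$.

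By (3), the conditional bias of $\hat\omega$ is the diagonal of $-G\Sigma G/n-D\hat\Sigma D\hat\Sigma D/n^{3/2}$. By Propositions 1 and 3, its norm is $\lesssim\delta^2\sqrt p$.

In each coordinate, the linear and quadratic terms have variance $\lesssim p/n^2$. With $K^{(t)}=Y^{(t)}-D^{(t)}$, the cubic numerator equals
$$K^{(1)}\hat\Sigma Y^{(2)}\hat\Sigma Y^{(3)}+D^{(1)}\hat\Sigma K^{(2)}\hat\Sigma Y^{(3)}+D^{(1)}\hat\Sigma D^{(2)}\hat\Sigma K^{(3)}.$$
The random part of $K^{(t)}$ is supported on $\Gamma$. A diagonal entry of each product has the form $u^\top Zv$ with independent factors. Denoting means by bars, we have
$$|\bar u|_2^2+|\bar v|_2^2\lesssim s,\qquad\|\bar Z\|^2\lesssim n,\qquad\|\bar Z\|_F^2\lesssim ps,$$
and the covariance matrices of $u$ and $v$ have bounded norm. Hence $\operatorname{Var}(u^\top\bar Zv)\lesssim ns+ps$.

The randomness of $Z$ adds at most $C\sum\mathbf Eu_i^2\,\mathbf Ev_l^2$, summed over its random entries. If the middle factor is $K^{(2)}$, this sum is $\lesssim s^2+sn+|\Gamma|\lesssim np$. Otherwise, one of $\mathbf E|u|_2^2$ and $\mathbf E|v|_2^2$ is $\lesssim n$ and the other is $\lesssim p$.

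The cubic term therefore has variance $\lesssim np/n^3=p/n^2$. Markov's inequality concludes. ∎

Repeat the construction $O(\log n)$ times, and keep the output whose median distance to the others is smallest. The same error bound, multiplied by three, now holds with probability at least $1-1/n$. Projecting the coordinates on $[1/M,M]$ and inverting them proves the upper bound of Theorem 1.

## 4. Lower bounds

The priors below belong to $\mathcal G$ with overwhelming probability. Whenever a constructed precision matrix is not positive definite, we replace it by the identity. This happens with negligible probability.

### 4.1. Perturbation of the rows

**Proposition 5.** *Every estimator satisfies $R(\hat\phi)\ge c\,n^{-1/2}$. If $b>1/2$, it also satisfies $R(\hat\phi)\ge c\,(s\wedge\sqrt p)/(n\log p)$.*

*Proof.* Let $p_0=\lfloor p/2\rfloor$. We use priors under which $\phi_j=1-t\beta_j$ for $j\le p_0$, with independent fair bits $\beta_j$. Suppose that, for each $j$, the laws of the data given $\beta_j=0$ and $\beta_j=1$ are within total variation $1/2$. Any rule then misclassifies at least a quarter of the bits on average, so the risk is at least $ct$. Diagonal matrices with $t=cn^{-1/2}$ give the first claim.

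For the second, put $s_0=(s\wedge\sqrt p)/4$, $\rho=s_0/p_0$ and $\varepsilon^2=1/(n\log p)$. Let the vectors $a_j\in\mathbb R^{p_0}$ have independent entries, equal to $\pm\varepsilon$ with probability $\rho/2$ each and to zero otherwise. Let $A$ have rows $\beta_ja_j^\top$. Set
$$V^{(j)}=g\Big(\sum_{i\ne j}\beta_ia_ia_i^\top\Big),\qquad g(x)=\frac1{1-(x\wedge\frac12)},\qquad t=\mathbf E\,a_j^\top V^{(j)}a_j.$$
Then $t\asymp s_0\varepsilon^2$. With $\phi_j=1$ for $j>p_0$, define
$$\Omega=\operatorname{diag}(\phi)^{-1/2}\begin{pmatrix}I&A\\A^\top&I\end{pmatrix}\operatorname{diag}(\phi)^{-1/2},$$
adding an isolated variable if $p$ is odd. By (1) and Chernoff's bound, $\|A\|\to0$ and $\Omega\in\mathcal G$ with overwhelming probability.

Write an observation as $(y,x)$. Fix $j$, reveal $(\beta_i,a_i)$ for $i\ne j$, and let $V=V^{(j)}$. Given $x$, the variables $y_i$ with $i\ne j$ carry no further information. If $\beta_j=0$, then $y_j\sim\mathcal N(0,1)$ is independent of $x\sim\mathcal N(0,V)$. If $\beta_j=1$, then
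$$y_j\sim\mathcal N\Big(0,\frac{1-t}{1-a_j^\top Va_j}\Big),\qquad x\mid y_j\sim\mathcal N\Big(-\frac{Va_jy_j}{\sqrt{1-t}},\,V\Big).$$

Given $V$, the variable $a_j^\top Va_j$ has mean $\rho\varepsilon^2\operatorname{tr}V$ and variance $O(s_0\varepsilon^4)$. By interlacing, changing one pair $(\beta_i,a_i)$ changes $\operatorname{tr}V$ by at most $2$, so $\operatorname{Var}(\operatorname{tr}V)=O(p)$. Thus $a_j^\top Va_j-t=o_P(n^{-1/2})$. We may replace the variance of $y_j$ by one, at a cost $o(1)$ in total variation.

Condition on the $n$ values of $y_j$. Let $z$ be their sum of squares divided by $1-t$, so that $z\le4n$ with probability tending to one. Restrict the prior on $a_j$ to the event
$$|a_j|_2^2\le2s_0\varepsilon^2,\qquad|Va_j|_\infty\le C\varepsilon\sqrt{\log p},$$
whose probability also tends to one. The second moment of the likelihood ratio is the mean of $\exp(z\,a_j^\top Va_j')$ over two independent draws. For $a_j$ in this event and unrestricted $a'_j$, the conditional mean is
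$$\prod_i\big[1+\rho\{\cosh(z\varepsilon(Va_j)_i)-1\}\big]\le\exp(C\rho n^2\varepsilon^4s_0)=1+o(1).$$
The two laws are therefore at total variation distance $o(1)$. ∎

### 4.2. Spikes with matching moments

The remaining bounds share one construction. Fix a small $\gamma>0$. Let $\sqrt n\le d\le m\le p$ and $1\le r\le mn^{-\gamma}$. Let $\Xi$ be a random symmetric $m\times m$ matrix with $\|\Xi\|\le n^{-\gamma}$ with overwhelming probability. For a law $\nu$ on $[0,\lambda_0]$, put
$$\Omega=I+\Xi-\sum_{i=1}^r\theta_iv_iv_i^\top,\qquad\theta_i=\frac{\lambda_i}{1+\lambda_i},\quad\lambda_i\sim\nu.\tag{12}$$
The $v_i$ are drawn as in the problem Spike, and all these variables are independent. Let $\mathbf P_\nu$ be the resulting mixture law of $n$ observations.

With overwhelming probability, each coordinate lies in at most $d$ supports. Applying (1) given the supports shows that $\|\sum_iv_iv_i^\top\|\le C$. We fix $\lambda_0\le1/10$ so small that $\|\Omega-I\|\le\frac14(1-1/M)$ with overwhelming probability.

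The *advantage* of a test is the absolute difference of its acceptance probabilities under two laws.

**Proposition 6.** *For every $A>0$ there are laws $\nu_0,\nu_1$, independent of $n$, that give different means to $\theta_i$ and have the following property. If some tests distinguish $\mathbf P_{\nu_0}$ from $\mathbf P_{\nu_1}$ with advantage at least $n^{-A}$ for infinitely many $n$, then some tests solve $\mathrm{Spike}(\lceil n^{1+\gamma}\rceil,m,d)$. If $\Xi=0$ and the former run in polynomial time, so do the latter.*

*Proof.* Put $A'=A+a+1$. Choose integers $K_1>A'/\gamma$ and $K_2>(7A'+6)/\gamma$, and let $K=K_1+K_2$. Let $w$ be the derivative of order $K+1$ of
$$[(\lambda-\lambda_0/2)(\lambda_0-\lambda)]_+^{2K+2},$$
normalized so that $\int|w|=2$. It is orthogonal to the polynomials of degree at most $K$. It is not orthogonal to $\lambda/(1+\lambda)$, whose derivative of order $K+1$ has constant sign. Let $\nu_1$ and $\nu_0$ have densities $w_+$ and $w_-$.

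*Step 1: reduction to one spike.* Change the laws of $\lambda_1,\dots,\lambda_r$ one at a time, and choose one of these $r$ changes uniformly. Let $v$ be the spike concerned. Let $\Sigma_0$ be the inverse of (12) with that spike removed. Discarding a negligible event, we have $\Sigma_0\preceq2I$, and $\kappa=v^\top\Sigma_0v-1$ satisfies $|\kappa|\le1/2$. The covariance matrix is
$$\Sigma_0+\mu\,\Sigma_0vv^\top\Sigma_0,\qquad\mu=\frac\lambda{1-\lambda\kappa}\in[0,1/8].\tag{13}$$

Let $\alpha(\mu)=\alpha(\mu;\Sigma_0,v)$ be the acceptance probability under (13). Up to a negligible error, the advantage divided by $r$ is
$$\Big|\mathbf E\int\alpha(\mu)w_\kappa(\mu)\,d\mu\Big|,\qquad w_\kappa(\mu)=\frac1{(1+\mu\kappa)^2}\,w\Big(\frac\mu{1+\mu\kappa}\Big).$$

Given $\Sigma_0$, the mean of $\kappa$ is $m^{-1}\operatorname{tr}\Sigma_0-1=O(r/m+\|\Xi\|)$. Its fluctuations are $O(d^{-1/2})$ in every fixed $L^q$ norm. Indeed, its diagonal part is an average of $d$ bounded numbers sampled without replacement. Its off-diagonal part is a Rademacher chaos whose coefficients have Euclidean norm $O(d^{-1/2})$. Hence $\mathbf E|\kappa|^{K_1}=o(n^{-A'})$.

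Expand $w_\kappa=\sum_{j<K_1}\kappa^j\tilde w_j+O(|\kappa|^{K_1})$. The integral $\int\mu^i\tilde w_j$ is a multiple of $\int\lambda^{i+j}w$, so it vanishes for $i\le K_2$. Along a subsequence, one fixed function $\tilde w=\tilde w_j$ therefore satisfies
$$\mathbf E\Big|\int\alpha(\mu)\tilde w(\mu)\,d\mu\Big|\ge n^{-A'}.\tag{14}$$

*Step 2: a statistic with small null variance.* Transform each row $z$ of an $n\times m$ matrix into
$$2^{-1/2}\Sigma_0z+(\Sigma_0-\Sigma_0^2/2)^{1/2}g,$$
where $g$ is a fresh standard Gaussian vector. This maps the covariance $I+tvv^\top$ to (13) with $\mu=t/2$. Let $f$ be the acceptance probability of the test after this transformation. Averaging over a global sign, we may assume that $f$ is even.

Let $T_tf(Z)=\mathbf E f(\sqrt t\,Z+\sqrt{1-t}\,Z')$, with $Z'$ standard Gaussian, and set
$$\tilde f=\int T_{8\mu}f\;\tilde w(\mu)\,d\mu .$$
The operator $T_t$ multiplies Hermite components of degree $2i$ by $t^i$. Thus $\tilde f$ is bounded and has no component of degree at most $2K_2$.

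Let $n'=\lceil n^{1+\gamma}\rceil$. For an $n'\times m$ matrix $Y$, define $\Psi(Y)=\mathbf E_O\tilde f(OY)$, where $O$ is a uniform $n\times n'$ matrix with orthonormal rows. If $Y$ is standard Gaussian, then $OY$ and $O'Y$ have cross-covariance $OO'^\top\otimes I$. Consequently,
$$\mathbf E\Psi(Y)^2\le C\,\mathbf E\|OO'^\top\|^{2K_2}\le Cn^{-\gamma K_2}.\tag{15}$$
Here we used that an $n\times n$ corner of a uniform orthogonal matrix of size $n'$ has norm $O(\sqrt{n/n'})$, except with probability $e^{-cn}$.

If instead the rows of $Y$ have covariance $I+\frac14vv^\top$, then $\mathbf E\Psi(Y)=\int\alpha\tilde w$. Since $\Psi$ is bounded, (14) gives, for random $\Sigma_0$ and $v$,
$$\mathbf P\big(|\Psi(Y)|\ge n^{-A'}/2\big)\ge cn^{-A'}.\tag{16}$$

*Step 3: repetition.* Let $Y^0$ be an input of Spike. A *trial* consists of the following operations.

1. Form $Y^1=(Y^0+Z')/\sqrt2$ with fresh Gaussian noise $Z'$.
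2. Apply a uniform signed permutation to the columns, and draw $\Sigma_0$.
3. Estimate $\Psi$ by simulation, to accuracy $n^{-A'}/8$ with overwhelming probability.

The trial succeeds if the estimate is at least $3n^{-A'}/8$ in absolute value. Run $\lceil n^{5A'+6}\rceil$ trials, and reject the null if one succeeds. By (15) and Chebyshev's inequality, the probability of a false rejection is $O(n^{7A'+6-\gamma K_2})=o(1)$.

Under the alternative, fix $v$, and let $\pi(Y^1)$ be the probability of success given $Y^1$. By (16), $\mathbf E\pi\ge cn^{-A'}$. In an orthonormal basis containing $v$, the entries of $(Y^0,Y^1)$ form independent Gaussian pairs with correlations at most $\sqrt{3/5}<4/5$. For such pairs, the reverse hypercontractive inequality of Borell (1982) states that
$$\mathbf E[g(Y^0)\pi(Y^1)]\ge(\mathbf Eg^{1/5})^5(\mathbf E\pi^{1/5})^5\qquad\text{for all }g,\pi\ge0.$$
Take for $g$ the indicator of the event $\mathbf E[\pi\mid Y^0]\le n^{-5A'-5}$. The inequality shows that this event has probability $O(1/n)$. Outside it, all trials fail with probability at most $e^{-n}$.

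The procedure uses polynomially many operations and calls to the original test. ∎

### 4.3. The term $s^2/n^2$

**Proposition 7.** *If $b>3/4$, every estimator satisfies $R(\hat\phi)\ge n^{-o(1)}s^2/n^2$.*

Dense spikes are undetectable, but they make (12) dense as well. We use $\Xi$ to exchange this prior for a sparse one that generates almost the same data.

*Proof.* Take
$$d=m=\lceil n^{1+2\gamma}\rceil,\qquad r=\lfloor s^2n^{-1-3\gamma}\rfloor,\qquad\varepsilon=n^{-1/2-\gamma},\qquad\rho=\frac s{2m}.$$
Let $\Xi$ have zero diagonal. Its entries above the diagonal are independent, equal to zero with probability $1-\rho$ and uniform on $[-\varepsilon,\varepsilon]$ otherwise. By (1), $\|\Xi\|\le n^{-\gamma}$ with overwhelming probability.

For $n'=\lceil n^{1+\gamma}\rceil$, the likelihood ratio in $\mathrm{Spike}(n',m,m)$ has second moment
$$\mathbf E\big(1-\langle v,v'\rangle^2/4\big)^{-n'/2}\le\mathbf E\,e^{n'\langle v,v'\rangle^2/4}\le\big(1-n'/(2m)\big)^{-1/2}\to1.$$
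No test solves this problem. Proposition 6 thus provides laws $\mathbf P_{\nu_0}$ and $\mathbf P_{\nu_1}$ within total variation $n^{-a-1}$.

Condition on $B=-\sum_i\theta_iv_iv_i^\top$. By Hoeffding's inequality, with overwhelming probability,
$$|B_{ij}|\le\sqrt r\,\log n/m=o(\rho\varepsilon)\qquad(i\ne j).$$
Fix a large integer $K$. For $1\le l\le K$, the $l$th moments of $B_{ij}+\Xi_{ij}$ and $\Xi_{ij}$ differ by $O(|B_{ij}|\varepsilon^{l-1})$. By rescaling to $[-1,1]$, there is a polynomial on $[-\varepsilon,\varepsilon]$ with integral zero, with these differences as its moments, and with supremum norm $O(|B_{ij}|/\varepsilon^2)=o(\rho/\varepsilon)$.

Add this polynomial to the continuous part of the law of $\Xi_{ij}$. The result is a probability law with mass $1-\rho$ at zero and the same first $K$ moments as $B_{ij}+\Xi_{ij}$. Replace the off-diagonal entries of (12), one symmetric pair at a time, by independent variables with these laws. By (1), each intermediate matrix is within $o(1)$ of $I+B$ in operator norm, with overwhelming probability. With overwhelming probability, the final matrix also has at most $s$ nonzero entries per row.

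It remains to bound the cost of a replacement. Let $p_x$ be the density of the sample as a function of the entry $x$, the other entries being fixed. Let $\sigma_1,\sigma_2$ be the nonzero eigenvalues of $\Omega^{-1}\partial_x\Omega$, which are real and bounded. For complex $|z|\le n^{-1/2}$,
$$\int|p_{x+z}|=\prod_{i=1}^2\Big(\frac{|1+z\sigma_i|}{1+\sigma_i\operatorname{Re}z}\Big)^{n/2}\le C.$$
Cauchy's formula gives $\int|\partial_x^{K+1}p_x|\le Cn^{(K+1)/2}$. By Taylor's formula, each replacement costs $O((\varepsilon\sqrt n)^{K+1})=O(n^{-\gamma(K+1)})$ in total variation. For large $K$, the total cost is $O(n^{-a-1})$.

Now take $\lfloor p/m\rfloor$ independent diagonal blocks of this kind, completed by an identity block. The two laws of the data are at distance $o(1)$. Each block has trace $m-\sum_i\theta_i$. By the law of large numbers, the values of $p^{-1}\operatorname{tr}\Omega$ under the two priors are separated by
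$$cr/m\asymp n^{-5\gamma}s^2/n^2,$$
with probability tending to one.

An estimator of $\phi$ with risk $o(r/m)$ would, after projection and inversion, estimate $p^{-1}\operatorname{tr}\Omega$ with error $o_P(r/m)$. It would then distinguish the two laws, which is impossible. Since $\gamma$ is arbitrary, the claim follows. ∎

For $b\le1/2$ we have $s/n=O(n^{-1/2})$, and for $b\le3/4$ we have $s^2/n^2=O(n^{-1/2})$. Propositions 5 and 7 therefore complete the proof of Theorem 1.

### 4.4. Polynomial-time estimators

*Proof of Theorem 2.* For $b\le1/2$, Proposition 5 suffices. Otherwise, choose $\gamma$ with $b>1/2+2\gamma$ and $a>1+2\gamma$. In (12), take
$$\Xi=0,\qquad m=p,\qquad d=\lceil n^{1/2+\gamma}\rceil,\qquad r=\lfloor sp/(4d^2)\rfloor.$$
By Chernoff's bound, with overwhelming probability every coordinate belongs to at most $s/(2d)$ supports. Hence $\Omega\in\mathcal G$.

Apply Proposition 6 with $A=1$. The values of $p^{-1}\operatorname{tr}\Omega$ under the two priors are separated by $cr/p\asymp n^{-2\gamma}s/n$, with probability tending to one. A polynomial-time estimator with risk $o(n^{-2\gamma}s/n)$ along a subsequence would distinguish the two laws with advantage tending to one.

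Proposition 6 would then solve $\mathrm{Spike}(\lceil n^{1+\gamma}\rceil,p,d)$ in polynomial time, contrary to H. Since $\gamma$ is arbitrary, the theorem follows. ∎

## 5. Conclusion

We have obtained the minimax exponent for the diagonal of a sparse precision matrix throughout the range $p=n^a$, $s=n^b$ with $a>1$ and $0<b<1$. The rate of the residual variance can be improved polynomially exactly when $b>a/2$, and for large degrees the optimal error is its square. Under the sparse PCA hypothesis, efficient procedures cannot obtain this improvement. This is a worst-case counterpart of what Balmand and Dalalyan observed numerically.

The first two terms of the minimax rate are determined up to logarithmic factors, and the third up to a factor $n^{o(1)}$. Removing these factors remains open, as does adaptation to unknown $s$ and $M$. It would also be interesting to derive Theorem 2 from the standard planted clique conjecture.
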